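\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}

\title{The exact order barrier of vertical linear complementarity discretizations of Hamilton--Jacobi--Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A difference scheme for a Hamilton--Jacobi--Bellman equation with an obstacle is a vertical linear complementarity problem. It is uniquely solvable for all data exactly when it has the row $\mathcal W$-property. We determine how accurate such a scheme can be, allowing translation invariant stencils of any width and any signs. For generic uniformly elliptic equations with constant coefficients, the maximal order is $\gamma-2$, where $\gamma$ is the least degree of a certain linear relation between nonnegative forms. Every order up to this one is attained with perturbation bounds independent of the mesh. In the plane, the best order available to all equations with ellipticity ratio below $\kappa$ is $\infty$, $6$, $4$ or $2$. It drops at $\kappa=(139+80\sqrt3)/11$, $13+6\sqrt5$ and $17+12\sqrt2$.
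\end{abstract}

\section{Introduction}

Given real square matrices $M_i$ and vectors $q_i$ of a common size, the extended vertical linear complementarity problem EVLCP$(\mathbf M,\mathbf q)$ asks for a vector $u$ with
\begin{equation}\label{evlcp}
\min\{M_0u+q_0,\ M_1u+q_1,\ \ldots,\ M_ku+q_k\}=0,
\end{equation}
the minimum being taken in each component. The case $M_0=I$ is, after a shift of $u$, the vertical problem (VLCP). The block matrix $\mathbf M=(M_0,\ldots,M_k)$ has the \emph{row $\mathcal W$-property} if $\min_iM_iu\le0\le\max_iM_iu$ forces $u=0$. Let $\mathcal D$ be the set of tuples $(D_0,\ldots,D_k)$ of nonnegative diagonal matrices with sum $I$. The first part of the following lemma goes back to Gowda and Sznajder. The second is due to Wu, Li and Wang, and extends a bound of Chen and Xiang \cite{CX}.

\begin{lemma}[\cite{GS}, Theorem 17; \cite{WLW}, Lemma 2.2 and Theorem 3.1]\label{known}
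\quad
\begin{description}
\item $(a)$ Problem \eqref{evlcp} has a unique solution for every $\mathbf q$ if and only if $\mathbf M$ has the row $\mathcal W$-property, and this holds if and only if $\sum_iD_iM_i$ is nonsingular throughout $\mathcal D$.
\item $(b)$ In that case the solutions $u,\tilde u$ for the data $\mathbf q,\tilde{\mathbf q}$ satisfy
\[
\|u-\tilde u\|\le\sum_{i=0}^k\alpha_i(\mathbf M)\|q_i-\tilde q_i\|,\qquad
\alpha_i(\mathbf M)=\max_{\mathcal D}\Big\|\Big(\sum_jD_jM_j\Big)^{-1}D_i\Big\|.
\]
\end{description}
\end{lemma}

A main source of \eqref{evlcp} is the Hamilton--Jacobi--Bellman (HJB) equation of optimal control and stopping. We consider it on the torus $\R^d/\Z^d$, $d\ge2$:
\begin{equation}\label{hjb}
\min\{u+q_0,\ L_1u+q_1,\ldots,\ L_ku+q_k\}=0,\qquad
L_i=-a_i:\nabla^2-b_i\cdot\nabla+c_i .
\end{equation}
Here the $a_i$ are constant symmetric positive definite matrices, $b_i\in\R^d$ and $c_i>0$. On the grid $h\Z^d/\Z^d$, $h=1/n$, a \emph{scheme} replaces $L_i$ by
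\begin{equation}\label{scheme}
(M_i^hu)(x)=h^{-2}\sum_{y\in\Gamma}s_i^h(y)\,u(x+hy),
\end{equation}
where $\Gamma\subset\Z^d$ is a fixed finite set and the real numbers $s_i^h(y)$ stay bounded as $h\to0$. The scheme has \emph{order} $p\in\{1,2,\ldots\}$ if $\|M_i^h\phi-L_i\phi\|=O(h^p)$ for all $i$ and all smooth $\phi$. We call it \emph{well-posed} if $\mathbf M^h=(I,M_1^h,\ldots,M_k^h)$ has the row $\mathcal W$-property for all small $h$. This asks only for unique solvability. No bound on $\alpha_i(\mathbf M^h)$ is required.

The computable estimates of $\alpha_i$ in \cite{WLW} assume diagonal dominance or an $H$-matrix condition, and they are tested there on a central difference scheme for an HJB equation. That scheme is monotone, meaning that its off-diagonal entries are nonpositive. Monotone schemes converge \cite{BS}, but their order is at most two \cite{Ob}, in analogy with Godunov's theorem \cite{Go}.

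Several ways around monotonicity are known. For one operator there are positive definite schemes of every order, and inverse-positive schemes of order four \cite{BH}. For HJB equations and obstacle problems there are filtered schemes \cite{FO,BPR,Si}, which are not of the form \eqref{evlcp}, Galerkin methods under the Cordes condition \cite{SS}, and narrow-stencil schemes with a numerical moment \cite{FL}. Basti and Camilli \cite{BC} recently treated a nonmonotone one-dimensional scheme by proving inverse positivity for every choice of rows. To our knowledge, it has remained unknown which orders are compatible with the row $\mathcal W$-property itself.

The answer involves the following notion. A \emph{relation} of degree $\gamma\ge1$ for $\mathbf a=(a_1,\ldots,a_k)$ is a tuple of nonnegative forms $f_1,\ldots,f_k$ of degree $\gamma$ on $\R^d$, not all zero, such that
\begin{equation}\label{rel}
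a_1:\nabla^2f_1+\cdots+a_k:\nabla^2f_k=0 .
\end{equation}
The degree is necessarily even and at least $4$. Let $\gamma(\mathbf a)$ be the least degree of a relation, or $\infty$ if there is none. A relation is \emph{definite} if $f_i=\tilde f_i\circ P$ for all $i$, where $P:\R^d\to\R^m$ is linear and onto, $m\ge1$, and one of the forms $\tilde f_i$ is positive on $\R^m\setminus\{0\}$. Our results are as follows.
\begin{itemize}
\item For every $p\le\gamma(\mathbf a)-2$ there is a well-posed scheme of order $p$ with $\alpha_0\le2$ and $\alpha_i\le2/c_i$ (Theorem \ref{exist}).
\item A definite relation of degree $\gamma$ rules out all well-posed schemes of order $\gamma-1$ (Theorem \ref{barrier}). For generic $\mathbf a$ the maximal order is therefore exactly $\gamma(\mathbf a)-2$ (Corollary \ref{generic}).
\item In every dimension we find the exact ellipticity ratio up to which a given order is always available (Theorems \ref{class} and \ref{values}). The planar case is shown in Table 1.
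\end{itemize}

\begin{table}[!htb]\centering
\begin{tabular}{lc}\hline
Range of $\kappa$ & Best order\\\hline
$1<\kappa\le(139+80\sqrt3)/11\approx25.23$ & every order\\
$(139+80\sqrt3)/11<\kappa\le13+6\sqrt5\approx26.42$ & $6$\\
$13+6\sqrt5<\kappa\le17+12\sqrt2\approx33.97$ & $4$\\
$17+12\sqrt2<\kappa$ & $2$\\\hline
\end{tabular}
\caption{The best order for which every planar equation \eqref{hjb} with $\max_i\operatorname{cond}(a_i)<\kappa$ has a well-posed scheme.}
\end{table}

For instance, take the two diffusions $\kappa u_{xx}+u_{yy}$ and $u_{xx}+\kappa u_{yy}$. For $\kappa=33$ we write down a well-posed scheme of order four. For $\kappa=34$ no well-posed scheme of order three exists, however wide its stencil.

Section 2 collects the lemmas. Section 3 constructs the schemes and bounds their perturbation constants. Section 4 proves the barrier and computes the thresholds. Section 5 gives examples and Section 6 concludes.

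\vspace{0.3cm}
We use the following notation. The norm $\|\cdot\|$ is the maximum norm or the matrix norm it induces, and $e=(1,\ldots,1)^T$. For a symmetric matrix $a$ we put $a:\nabla^2=\sum a_{jl}\partial_j\partial_l$ and $a[\zeta]=\zeta^Ta\zeta$. The ratio of its extreme eigenvalues is $\operatorname{cond}(a)$. The space of real polynomials of degree at most $r$ is $\Pi_r$, and $B_r$ is the ball of radius $r$ about $0$. Fourier transforms are normalized by $g(x)=\int\hat g(\xi)e^{\ii\xi\cdot x}d\xi$.

\section{Some lemmas}

The first lemma is the only consequence of the row $\mathcal W$-property that the barrier needs.

\begin{lemma}\label{subset}
Let $(I,M_1,\ldots,M_k)$ have the row $\mathcal W$-property and let $S$ be a nonempty index set. Then there is a unique vector $v$ that vanishes outside $S$ and satisfies $\min_{i\ge1}M_iv=1$ on $S$.
\end{lemma}
\textbf{Proof.} Suppose that $z$ vanishes outside $S$ and that $\min_{i\ge1}M_iz\le0\le\max_{i\ge1}M_iz$ on $S$. When the block $M_0=I$ is included, these inequalities hold at every index, so $z=0$. Thus the principal submatrices of $M_1,\ldots,M_k$ on $S$ have the row $\mathcal W$-property, and Lemma \ref{known}(a) applies. $\hfill\Box$

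\begin{lemma}\label{relations}
Let $\mathbf a$ have a relation of degree $\gamma_0$.
\begin{description}
\item $(a)$ The matrices $a_i$ are not all proportional.
\item $(b)$ For all small $\tau>0$, the matrices $a_i^\tau=a_i-\tau\sum_ja_j$ have a definite relation of degree at most $\gamma_0$.
\end{description}
\end{lemma}
\textbf{Proof.} (a) If $a_i=t_ia$ with $t_i>0$, then $f=\sum t_if_i$ solves $a:\nabla^2f=0$ and has its minimum $0$ at the origin. So $f=0$, which is excluded.

(b) Among the relations of degree $\gamma\le\gamma_0$, choose one of the form $f_i=\tilde f_i\circ P$, with $P:\R^d\to\R^m$ onto and $m$ least. The $\tilde f_i$ are a relation for the matrices $Pa_iP^T$. We claim that $\sum\tilde f_i$ has no zero $\theta\ne0$.

Otherwise all the polynomials $y\mapsto\tilde f_i(\theta+y)$ vanish at $y=0$. Let $\gamma'\ge1$ be the least degree occurring in any of them, and let $f_i'$ be their parts of degree $\gamma'$. These are nonnegative and again form a relation. The terms of degree $\gamma'-1$ in Euler's identity
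\[
(\theta+y)\cdot\nabla\tilde f_i(\theta+y)=\gamma\tilde f_i(\theta+y)
\]
give $\theta\cdot\nabla f_i'=0$. So the $f_i'$ depend on only $m-1$ variables, against the choice of $m$. This proves the claim.

With $\tau'=\tau/(1-k\tau)$ we have $a_i=a_i^\tau+\tau'\sum_ja_j^\tau$. Hence the forms $f_i+\tau'\sum_jf_j$ are a definite relation for the $a_i^\tau$. $\hfill\Box$

\begin{lemma}\label{primes}
Let $A(\zeta)=\sum_{y\in\Gamma}s(y)e^{\ii\zeta\cdot y}$ have real coefficients and no zero in a punctured neighborhood of $0$ in $\R^d$. For all large primes $N$, we have $A(2\pi j/N)\ne0$ whenever $j\in\Z^d\setminus N\Z^d$.
\end{lemma}
\textbf{Proof.} The field $K$ generated over $\Q$ by the $s(y)$ is finitely generated, so its algebraic elements form a number field $K_0$. A large prime $N$ is unramified in $K_0$, and it is totally ramified in $\Q(\omega)$, where $\omega=e^{2\pi\ii/N}$. Hence $K\cap\Q(\omega)=\Q$, and $\omega\mapsto\omega^t$ defines an automorphism of $K(\omega)$ over $K$ for $1\le t<N$.

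So $A(2\pi j/N)=0$ implies $A(2\pi tj/N)=0$ for all these $t$. Two of the $N$ distinct points $tj/N$ of $\R^d/\Z^d$, $0\le t<N$, lie within distance $O(N^{-1/d})$. Their difference gives a nonzero root of $A$ of size $O(N^{-1/d})$, which is impossible for large $N$. $\hfill\Box$

\vspace{0.3cm}
The next two lemmas are set in $\R^m$, $m\ge2$, and assume the following.
\begin{description}
\item (H) The forms $f_1,\ldots,f_k$ are a relation of degree $\gamma$ for positive definite matrices $a_1=I,a_2,\ldots,a_k$, and $f_1>0$ on $\R^m\setminus\{0\}$.
\end{description}
We first turn the relation into bounded test functions. The function $w$ in the proof is, near the origin, a normalized adjoint solution in the sense of Bauman \cite{Ba}. We use the maximum principle, Harnack's inequality and the interior Schauder estimates for smooth coefficients \cite{GT}.

\begin{lemma}\label{test}
Assume $(H)$. There are constants $c,C,\eta>0$ and, for each $R\ge2$, compactly supported $C^2$ functions $g_i^R\ge0$ with $g_i^R(0)=0$, such that
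\begin{equation}\label{fourier}
|\hat g_i^R(\xi)|\le C\min\{|\xi|^{-2},\,|\xi|^{-m-\gamma-\eta}\}
\end{equation}
and
\begin{equation}\label{lower}
g_1^R(x)+\rho^R(x)\ge c\min\{1,|x|\}^\gamma-C\min\{1,|x|/R\},
\end{equation}
where
\[
\rho^R(x)=\int\sum_{i=1}^k\frac{a_i[\xi]}{|\xi|^2}\,\hat g_i^R(\xi)\,(1-e^{\ii\xi\cdot x})\,d\xi .
\]
\end{lemma}
\textbf{Proof.} Put $T=\sum f_ia_i$. By \eqref{rel},
\[
\mathcal Lw:=\sum_ia_i:\nabla^2(f_iw)=T:\nabla^2w+2(\operatorname{div}T)\cdot\nabla w .
\]
This operator is elliptic on $\R^m\setminus\{0\}$, is homogeneous under dilations, and has no term of order zero.

\emph{Step 1: a singular solution.} Let $\sigma=m+\gamma-2$. For a smooth function $\phi$ on the unit sphere, $\mathcal L(r^{-\sigma}\phi)=r^{-m}\mathcal L_0\phi$, where $\mathcal L_0$ is a second order elliptic operator on the sphere. The left side is the divergence of a field homogeneous of degree $1-m$. The flux of such a field through $\partial B_r$ does not depend on $r$, so $\int\mathcal L_0\phi=0$ for all $\phi$. By the Krein--Rutman theorem $\mathcal L_0$ has a positive eigenfunction, and its eigenvalue must then be $0$. We obtain a smooth $\Phi>0$, homogeneous of degree $-\sigma$, with $\mathcal L\Phi=0$.

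\emph{Step 2: the function $w$.} The function $\bar w=\Phi/(1+\Phi)$ satisfies
\[
\mathcal L\bar w=-2(1+\Phi)^{-3}\,T[\nabla\Phi]<0 .
\]
Fix a smooth radial $\mu\not\equiv0$, supported in $1<|x|<2$, with $0\le\mu\le-\mathcal L\bar w$. Solve $\mathcal Lw=-\mu$ with zero boundary values on annuli that exhaust $\R^m\setminus\{0\}$. The solutions increase to a smooth function $w$ with
\[
\mathcal Lw=-\mu,\qquad 0<w\le\min\{1,\Phi\}.
\]

Apply the maximum principle to $w\pm\epsilon\Phi$ and let $\epsilon\to0$. For $r\le1$ this shows that the values of $w$ in $B_r\setminus\{0\}$ lie between its extreme values on $\partial B_r$. Harnack's inequality for $w-\inf_{B_r}w$ on $\partial B_{r/2}$ has a constant $H$ independent of $r$. It gives $\operatorname{osc}_{B_{r/2}}w\le(1-1/H)\operatorname{osc}_{B_r}w$. Hence $w=w_0+O(|x|^\eta)$ near $0$, for some $w_0>0$ and $\eta>0$. The scaled Schauder estimates yield, for every $j\ge0$,
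\begin{equation}\label{symbol}
|\nabla^j(w-w_0)|\le C_j|x|^{\eta-j}\quad(|x|\le1),\qquad
|\nabla^jw|\le C_j|x|^{-\sigma-j}\quad(|x|\ge1).
\end{equation}

\emph{Step 3: proof of \eqref{fourier}.} Take a smooth $\chi$ supported in $B_2$, with $0\le\chi\le1$ and $\chi=1$ on $B_1$. Set $g_i^R=f_i\,w\,\chi(\cdot/R)$. By \eqref{symbol}, uniformly in $R$,
\[
|\nabla^j(g_i^R-w_0f_i\chi)|\le C_j|x|^{-j}\min\{|x|^{\gamma+\eta},|x|^{2-m}\}.
\]
Split this difference smoothly into pieces supported where $|x|$ is comparable to $s$, with $s\in2^{\Z}$. For every $J$, the Fourier transform of a piece is at most $C_J\min\{s^{m+\gamma+\eta},s^2\}(1+s|\xi|)^{-J}$ in modulus. Summing over $s$ gives \eqref{fourier}, since $w_0f_i\chi$ is a fixed smooth function of compact support.

\emph{Step 4: proof of \eqref{lower}.} The function $\rho^R$ is bounded, vanishes at $0$, and satisfies
\[
\Delta\rho^R=-\sum_ia_i:\nabla^2g_i^R=\mu-\mu^R .
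\]
Here $\mu^R$ is supported in $R\le|x|\le2R$, is bounded by $CR^{-m}$, and has the same integral as $\mu$. Let $\mu_R=R^{-m}\mu(\cdot/R)$. By Liouville's theorem $\rho^R=U_1+U_2$, where $U_1,U_2$ are the bounded solutions, vanishing at $0$, of
\[
\Delta U_1=\mu-\mu_R,\qquad \Delta U_2=\mu_R-\mu^R .
\]
The radial function $\mu-\mu_R$ has a nonnegative integral over every $B_r$. So $U_1$ is radially nondecreasing, and $U_1\ge c>0$ outside $B_2$ with $c$ independent of $R$. The density $\mu_R-\mu^R$ has integral zero, vanishes for $|x|>2R$, and is $O(R^{-m})$. By scaling, $|U_2|\le CR^{2-m}\min\{1,|x|/R\}$. Finally, $g_1^R\ge c|x|^\gamma$ on $B_2$. These three facts give \eqref{lower}. $\hfill\Box$

\vspace{0.3cm}
For a finite nonnegative measure $\nu$ we call $\psi(\zeta)=\int(1-e^{\ii\zeta\cdot y})\,d\nu(y)$ its \emph{exponent}. In the next lemma the measures need not have any finite moments.

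\begin{lemma}\label{rigid}
Assume $(H)$. Let $\nu_1,\ldots,\nu_k$ be finite nonnegative measures on $\R^m$ with exponents $\psi_i$, and put
\[
\varepsilon_i(\zeta)=\psi_i(\zeta)-\frac{a_i[\zeta]}{|\zeta|^2}\,\psi_1(\zeta).
\]
If $|\varepsilon_i(\zeta)|\le C|\zeta|^{\gamma-1}|\psi_1(\zeta)|$ for all $i$ and all small $\zeta\ne0$, then $\nu_1$ is concentrated at the origin.
\end{lemma}
\textbf{Proof.} Suppose that it is not. Let
\[
\Omega(t)=\int\min\{1,t|y|\}^\gamma d\nu_1(y)>0,\qquad
\omega(t)=t^{\gamma-1}\sup_{|\zeta|\le t}|\psi_1(\zeta)| .
\]
We first show that
\begin{equation}\label{small}
\omega(t)=o(\Omega(t))\qquad(t\to0).
\end{equation}

If $\int|y|^\gamma d\nu_1=\infty$, then $t^\gamma=o(\Omega(t))$. For $K\ge1$ and $t\le1/K$, splitting the integral at $|y|=K$ gives
\[
\omega(t)\le2t^{\gamma-1}\int\min\{1,t|y|\}\,d\nu_1\le2Kt^\gamma\nu_1(\R^m)+2K^{1-\gamma}\Omega(t).
\]
Since $K$ is arbitrary, \eqref{small} follows.

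If $\int|y|^\gamma d\nu_1<\infty$, then $\psi_1(\zeta)=-\ii\zeta\cdot\bar y_1+O(|\zeta|^2)$ with $\bar y_1=\int y\,d\nu_1$. The hypothesis gives $\operatorname{Re}\psi_i=O(|\zeta|^2)$. By Fatou's lemma every $\nu_i$ then has a finite second moment, and hence a first moment $\bar y_i$. Comparing terms of first order, we get
\[
|\zeta|^2\,\zeta\cdot\bar y_i=a_i[\zeta]\,\zeta\cdot\bar y_1 .
\]
If $\bar y_1\ne0$, the two linear forms have the same zeros, so every $a_i$ is a multiple of $I$. This contradicts Lemma \ref{relations}(a). Thus $\bar y_1=0$ and $\omega(t)=O(t^{\gamma+1})$. As $\Omega(t)\ge t^\gamma\Omega(1)$ for $t\le1$, \eqref{small} holds again.

The function $\Omega$ is nondecreasing, $\Omega(\lambda t)\le\lambda^\gamma\Omega(t)$ for $\lambda\ge1$, and the $\varepsilon_i$ are bounded. So \eqref{small} gives $|\varepsilon_i(\zeta)|\le C\Omega(|\zeta|)$ for all $\zeta\ne0$. For $|\xi|\le1$ and small $t$ we also have $|\varepsilon_i(t\xi)|\le C|\xi|^{\gamma-1}\omega(t)$. Therefore, for all $\xi\ne0$ and small $t$,
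\begin{equation}\label{dom}
\frac{|\varepsilon_i(t\xi)|}{\Omega(t)}\le C(|\xi|+|\xi|^\gamma),\qquad
\lim_{t\to0}\frac{\varepsilon_i(t\xi)}{\Omega(t)}=0 .
\end{equation}

Now take the functions of Lemma \ref{test}. Since $g_i^R(0)=0$, we can write $g_i^R(x)=-\int\hat g_i^R(\xi)(1-e^{\ii\xi\cdot x})d\xi$. Each $\hat g_i^R$ is integrable, so Fubini's theorem gives
\[
\sum_i\int g_i^R(ty)\,d\nu_i(y)+\int\rho^R(ty)\,d\nu_1(y)=-\sum_i\int\hat g_i^R(\xi)\,\varepsilon_i(t\xi)\,d\xi .
\]
Use $g_i^R\ge0$ and \eqref{lower} on the left and \eqref{fourier} on the right, and let $R\to\infty$ with $t$ fixed. The result is
\[
c\le C\sum_i\int\min\{|\xi|^{-2},|\xi|^{-m-\gamma-\eta}\}\,\frac{|\varepsilon_i(t\xi)|}{\Omega(t)}\,d\xi .
\]
Because $m\ge2$, \eqref{dom} and dominated convergence show that the right side tends to $0$ with $t$. This is a contradiction. $\hfill\Box$

\section{Perturbation bounds for schemes of high order}

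Our schemes become diagonally dominant after multiplication on the right by one common matrix. This device is modelled on the hidden $Z$-matrices of Mangasarian \cite{Ma} and Pang \cite{Pa}. The positive weights come from the cone argument familiar from Tchakaloff's theorem \cite{Tc}, and the last estimate is of the type given in \cite[Theorem 3.5]{WLW}.

\begin{theorem}\label{exist}
If $1\le p\le\gamma(\mathbf a)-2$, then \eqref{hjb} has a well-posed scheme of order $p$ such that, for all small $h$,
\[
\alpha_0(\mathbf M^h)\le2,\qquad \alpha_i(\mathbf M^h)\le2/c_i\quad(i=1,\ldots,k).
\]
\end{theorem}
\textbf{Proof.} Let $V=\{f\in\Pi_{p+1}:f(0)=0\}$, and let $V_+$ be the cone of nonnegative polynomials in $V$.

\emph{Step 1: a separating functional.} If polynomials $f_i\in V_+$ satisfy \eqref{rel}, they all vanish. Otherwise their parts of the least occurring degree would be a relation of degree at most $p+1$. So the compact convex set
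\[
\Big\{\sum_ia_i:\nabla^2f_i\ :\ f_i\in V_+,\ \sum_i\int_{B_1}f_i=1\Big\}
\]
does not contain $0$. Hence there is a linear functional $Q$ on $\Pi_{p+1}$ with
\begin{equation}\label{sep}
Q(a_i:\nabla^2f)>0\qquad(f\in V_+\setminus\{0\},\ i=1,\ldots,k).
\end{equation}
The choice $f=|x|^2$ shows $Q(1)>0$, and we normalize $Q(1)=1$.

\emph{Step 2: positive weights.} The evaluations at points of $\Q^d$ generate a convex cone in $V^*$ whose dual cone is $V_+$. By \eqref{sep}, the functionals $f\mapsto Q(a_i:\nabla^2f)$ are interior points of the closure of this cone, and hence of the cone itself. So they are interior to the cone generated by the evaluations on a finite set $\Gamma_0\subset\Q^d\setminus\{0\}$. Let $K$ be a common denominator. Replacing $\Gamma_0$ by $K\Gamma_0$ and $Q$ by $g\mapsto Q(g(K\cdot))$, we may assume $\Gamma_0\subset\Z^d$. For small $h$ there are then weights $\nu_i^h(y)\ge0$ with
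\begin{equation}\label{moments}
\sum_{y\in\Gamma_0}\nu_i^h(y)\,(f(y)-f(0))=Q(a_i:\nabla^2f+h\,b_i\cdot\nabla f)\qquad(f\in\Pi_{p+1}).
\end{equation}
They are bounded, as $f=|x|^2$ shows. Define
\[
G_i^hu(x)=\sum_y\nu_i^h(y)\,(u(x)-u(x+y)),\qquad \mathcal Qg(x)=Q(g(x+\cdot)).
\]
By \eqref{moments}, $G_i^h=-\mathcal Q\,(a_i:\nabla^2+h\,b_i\cdot\nabla)$ on $\Pi_{p+1}$.

\emph{Step 3: removing the factor $\mathcal Q$.} On $\Pi_{p+1}$, the map $\mathcal Q$ is a differential operator with constant coefficients and constant term $1$. So it has an inverse $I+\sum_{1\le|\beta|\le p+1}\lambda_\beta\partial^\beta$. Each $\partial^\beta$ agrees on $\Pi_{p+1}$ with a difference formula on $\Z^d$. This remains true if the nodes are multiplied by a positive integer $K'$ and the weights by $K'^{-|\beta|}$. Taking $K'$ large, we get a difference operator $Y=I+E$ that equals $\mathcal Q^{-1}$ on $\Pi_{p+1}$, where the moduli of the weights of $E$ sum to at most $1/4$.

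Transfer these operators to the grid and set
\begin{equation}\label{construct}
M_i^h=c_iI+h^{-2}G_i^hY .
\end{equation}
Since $G_i^hY=-(a_i:\nabla^2+h\,b_i\cdot\nabla)$ on $\Pi_{p+1}$, Taylor's formula shows that this scheme has order $p$.

\emph{Step 4: the bound.} On the grid, $X=Y^{-1}$ exists and $\|X-I\|\le1/3$. Put $c_0=1$ and $M_0^h=I$. For $(D_0,\ldots,D_k)\in\mathcal D$ let $S=\sum_jD_jM_j^h$ and $W=\sum_jc_jD_j$. Then $W$ has a positive diagonal and
\[
SX=WX+h^{-2}\sum_{j\ge1}D_jG_j^h .
\]
Suppose that $SXz=D_ig$. After changing the signs of $z$ and $g$ if necessary, $z(x)=\|z\|$ at some node $x$. There $G_j^hz(x)\ge0$ and $Xz(x)\ge\frac23\|z\|$. Hence
\[
\tfrac23W_{xx}\|z\|\le(D_i)_{xx}\|g\|\le W_{xx}\|g\|/c_i .
\]
With $g=0$ this shows that $S$ is nonsingular, so $\mathbf M^h$ has the row $\mathcal W$-property. In general it gives $\|S^{-1}D_ig\|=\|Xz\|\le\frac43\|z\|\le2\|g\|/c_i$. $\hfill\Box$

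\begin{remark}\rm
If \eqref{hjb} has a solution in $C^{p+2}$, Lemma \ref{known}(b) gives the error $O(h^p)$. If the $q_i$ are only Lipschitz, the same lemma, applied to translated data, shows that the discrete solutions $u^h$ are uniformly Lipschitz. Then $Yu^h=u^h+O(h)$, and $Yu^h$ solves the consistent monotone scheme with blocks $I$ and $c_iI+h^{-2}G_i^h$ up to a residual $O(h)$. So $u^h$ converges to the viscosity solution by \cite{BS}.
\end{remark}

\begin{remark}\rm
The construction also covers variable coefficients. Let the diffusion matrices take values in the convex hull of $a_1,\ldots,a_k$, let the drifts be bounded, and let the coefficients of order zero be at least $c>0$. Solve \eqref{moments} at each node with the coefficients of that node, and keep the same $Y$. Step 4 then gives $\alpha_0\le2$ and $\alpha_i\le2/c$.
\end{remark}

\section{The order barrier}

\subsection{The barrier for a given equation}

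Consider any scheme of order $p$. Fix a subsequence of the mesh sizes $h=1/j!$ along which $s_i^h\to s_i$. Write $A_i$ both for the operator $v\mapsto\sum_ys_i(y)v(\cdot+y)$ on $\Z^d$ and for its symbol $\sum_ys_i(y)e^{\ii\zeta\cdot y}$. Testing the scheme on $e^{\ii\xi\cdot x}$, $\xi\in2\pi\Z^d$, gives
\[
\sum_{r=0}^{p+1}\frac{h^r}{r!}\sum_ys_i^h(y)(\ii\xi\cdot y)^r=h^2\big(a_i[\xi]-\ii b_i\cdot\xi+c_i\big)+O(h^{p+2}).
\]
Finitely many such $\xi$ determine a polynomial of degree $p+1$, so we may compare coefficients. In the limit,
\begin{equation}\label{limit}
A_i(\zeta)=a_i[\zeta]+O(|\zeta|^{p+2}).
\end{equation}

The next theorem shows that the structure of \eqref{construct} is forced. The symbols of a well-posed scheme differ by a common factor from the symbols of monotone operators, possibly of infinite range.

\begin{theorem}\label{hidden}
Let the scheme be well-posed and let the $a_i$ not be all proportional. Then there are finite nonnegative measures $\nu_1,\ldots,\nu_k$ on $\Z^d$, none of them concentrated on a proper linear subspace, whose exponents satisfy
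\begin{equation}\label{inter}
A_j\psi_i=A_i\psi_j\qquad(i,j=1,\ldots,k).
\end{equation}
\end{theorem}
\textbf{Proof.} Let $N$ be a large prime. It divides $1/h$ for all small $h$ in our subsequence. Apply Lemma \ref{subset} to the set of nodes outside $Nh\Z^d$. By uniqueness, the resulting nonzero vector has period $Nh$ in each coordinate. Regard it as an $N$-periodic function on $\Z^d$, normalize it, and let $h\to0$ along a further subsequence. We obtain an $N$-periodic $v$ with
\[
v(0)=0,\qquad\|v\|=1,\qquad r_i:=A_iv\ge0\ \text{ outside }N\Z^d .
\]
Each $r_i$ has sum zero over a period, and $A_jr_i=A_ir_j$. As $v$ is not constant, \eqref{limit} and Lemma \ref{primes} give $r_1\ne0$, so that $r_1(0)<0$. Rescale by a positive factor to have $\sum_i|r_i(0)|=1$.

Now let $N\to\infty$ along primes for which the $r_i$ converge pointwise, and denote the limits again by $r_i$. They are summable, are nonnegative off the origin, and satisfy $\sum_i|r_i(0)|=1$ and $A_jr_i=A_ir_j$. The continuous functions $\psi_i(\zeta)=-\sum_yr_i(y)e^{-\ii\zeta\cdot y}$ therefore satisfy \eqref{inter}. Letting $\zeta\to0$ along rays gives $\psi_i(0)a_j=\psi_j(0)a_i$. Since the $a_i$ are not all proportional, every $\psi_i(0)$ is zero. Thus $\psi_i$ is the exponent of the measure $\nu_i(y)=r_i(-y)$, $y\ne0$, and these measures have total mass $1$.

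Suppose that one $\nu_i$ is concentrated on a hyperplane $\theta^\perp$. By \eqref{limit} and \eqref{inter}, $\psi_j(t\theta)=0$ for all $j$ and all small $t$. Taking real parts shows that every $\nu_j$ is concentrated on $\theta^\perp$. So every $\psi_j$ is invariant under translations along $\theta$.

Choose $l$ and $y_0$ with $\nu_l(y_0)>0$, and let $\zeta\cdot y_0\ne0$ and $t\in\R$. For small $s>0$ we have $\operatorname{Re}\psi_l(s\zeta)>0$, so $A_j/A_l$ has the same value at $s\zeta$ and at $s(\zeta+t\theta)$. Letting $s\to0$ and then $t\to\infty$ gives $a_j[\zeta]/a_l[\zeta]=a_j[\theta]/a_l[\theta]$. Hence all the $a_j$ are proportional, a contradiction. $\hfill\Box$

\begin{theorem}\label{barrier}
Let $\mathbf a$ have a definite relation of degree $\gamma$. Then every scheme of order $p\ge\gamma-1$ for \eqref{hjb} fails to have the row $\mathcal W$-property for arbitrarily small $h$.
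\end{theorem}
\textbf{Proof.} Write $f_i=\tilde f_i\circ P$. After renumbering and a linear change of variables in $\R^m$, the form $\tilde f_1$ is positive off the origin and $Pa_1P^T=I$. The $\tilde f_i$ are a relation for $\tilde a_i=Pa_iP^T$, and $m\ge2$ by Lemma \ref{relations}(a). So (H) holds for these data.

Suppose that the scheme is well-posed. By Lemma \ref{relations}(a), Theorem \ref{hidden} applies. The image of $\nu_i$ under $P$ has the exponent $\tilde\psi_i(\xi)=\psi_i(P^T\xi)$. By \eqref{limit} and \eqref{inter}, for small $\xi\ne0$,
\[
\tilde\psi_i(\xi)=\frac{A_i(P^T\xi)}{A_1(P^T\xi)}\,\tilde\psi_1(\xi)
=\Big(\frac{\tilde a_i[\xi]}{|\xi|^2}+O(|\xi|^{p})\Big)\tilde\psi_1(\xi).
\]
Since $p\ge\gamma-1$, Lemma \ref{rigid} shows that $\nu_1$ is concentrated on $\ker P$. This contradicts Theorem \ref{hidden}. $\hfill\Box$

\begin{cor}\label{generic}
Fix $d$, $k$ and $p$. For all $\mathbf a$ outside an algebraic hypersurface, the following statements are equivalent:
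\begin{description}
\item $(i)$ Equation \eqref{hjb} has a well-posed scheme of order $p$.
\item $(ii)$ It has such a scheme with all $\alpha_i(\mathbf M^h)$ bounded as $h\to0$.
\item $(iii)$ $p\le\gamma(\mathbf a)-2$.
\end{description}
\end{cor}
\textbf{Proof.} By Theorems \ref{exist} and \ref{barrier}, the equivalence can fail only if $\mathbf a$ has a relation of degree at most $p+1$ but no definite relation of such a degree. These $\mathbf a$ form a semialgebraic set by the Tarski--Seidenberg theorem. The set has empty interior by Lemma \ref{relations}(b), so it lies in an algebraic hypersurface. $\hfill\Box$

\begin{remark}\rm
The block $M_0=I$ entered only through Lemma \ref{subset}. So the barrier also holds for the HJB equation without an obstacle, if the scheme is to be uniquely solvable with Dirichlet values prescribed on any set of nodes.

It holds as well if, for small $h$, all the matrices $\sum_{i\ge1}D_iM_i^h$ with $D_0=0$ are required to have nonnegative inverses. Indeed, let $z$ be the solution of $\min_{i\ge1}M_i^hz=-1$ on $Nh\Z^d$ and $\min_{i\ge1}M_i^hz=0$ elsewhere. Then $z$ is periodic, nonconstant and nonpositive. Since $M_i^he>0$ for small $h$, the vector $z-z(0)e$ can replace the one from Lemma \ref{subset} in the proof of Theorem \ref{hidden}.
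\end{remark}

\subsection{Computation of the thresholds}

For even $\gamma\ge4$ and $1\le l\le d-1$ let
\[
t_{l,\gamma}=\min_\phi\frac{\int_0^1t\,\phi(t)\,t^{l/2-1}(1-t)^{(d-l)/2-1}dt}{\int_0^1\phi(t)\,t^{l/2-1}(1-t)^{(d-l)/2-1}dt},
\]
where $\phi$ runs over the nonzero polynomials of degree at most $\gamma/2$ that are nonnegative on $[0,1]$. Put
\begin{equation}\label{kappa}
\kappa_{d,\gamma}=1+\frac{\gamma}{\max_{l}\{\,l-(d+\gamma)\,t_{l,\gamma}\}},
\end{equation}
with $\kappa_{d,\gamma}=\infty$ if the denominator is not positive.

\begin{theorem}\label{class}
Let $\kappa>1$ and $p\ge1$. The following statements are equivalent:
\begin{description}
\item $(i)$ Every equation \eqref{hjb} in dimension $d$ with $\max_i\operatorname{cond}(a_i)<\kappa$, and with any number of controls, has a well-posed scheme of order $p$.
\item $(ii)$ Every such equation has a scheme of order $p$ with the bounds of Theorem \ref{exist}.
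\item $(iii)$ $\kappa\le\kappa_{d,\gamma}$ for all even $\gamma$ with $4\le\gamma\le p+1$.
\end{description}
\end{theorem}
\textbf{Proof.} The condition $\operatorname{cond}(a_i)<\kappa$ is open. In view of Theorems \ref{exist} and \ref{barrier} and Lemma \ref{relations}(b), it suffices to prove the following: some $\mathbf a$ with $\max_i\operatorname{cond}(a_i)<\kappa$ has a relation of degree $\gamma$ if and only if $\kappa>\kappa_{d,\gamma}$.

For a nonzero nonnegative form $f$ of degree $\gamma$, let $J(a,f)$ be the integral of $a:\nabla^2f$ over the unit sphere. Integration by parts gives
\[
\int_{\R^d}e^{-|x|^2/2}\,a:\nabla^2f\,dx=\int_{\R^d}e^{-|x|^2/2}\,(a[x]-\operatorname{tr}a)\,f\,dx .
\]
In polar coordinates this says that $J(a,f)$ is a positive constant times
\begin{equation}\label{J}
\int_{|\theta|=1}f(\theta)\,\big((d+\gamma)\,a[\theta]-\operatorname{tr}a\big)\,d\theta .
\end{equation}

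Normalize $\int f\,d\theta=1$, and minimize \eqref{J} over $f$ and over all $a$ with spectrum in $[1,\kappa']$. We may take $a$ diagonal. By linearity we may assume that its first $l$ entries equal $\kappa'$ and the others equal $1$. With $t=\theta_1^2+\cdots+\theta_l^2$, the value of \eqref{J} is then
\[
\gamma-(\kappa'-1)\Big(l-(d+\gamma)\int tf\,d\theta\Big).
\]
It is positive for $l=0$ and $l=d$. For the other $l$, averaging over $O(l)\times O(d-l)$ reduces $f$ to a function $\phi(t)$ as in the definition of $t_{l,\gamma}$, and every such $\phi$ occurs. The density of $t$ is proportional to $t^{l/2-1}(1-t)^{(d-l)/2-1}$, so the least value of $\int tf\,d\theta$ is $t_{l,\gamma}$. It follows that a pair $(a,f)$ with $\operatorname{cond}(a)<\kappa$ and $J(a,f)\le0$ exists if and only if $\kappa>\kappa_{d,\gamma}$.

A relation yields such a pair, by integrating \eqref{rel} over the sphere. Conversely, given such a pair, add a nonnegative multiple of $|x|^\gamma$ to $f$ to make $J(a,f)=0$. The form $g=a:\nabla^2f$ then has average zero under $O(d)$. By Carath\'eodory's theorem there is a finite sum $\sum t_ig(U_i^Tx)=0$ with $t_i>0$ and $U_i\in O(d)$. Thus $f_i(x)=t_if(U_i^Tx)$ is a relation for $a_i=U_iaU_i^T$. $\hfill\Box$

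\vspace{0.3cm}
By \eqref{kappa}, $\kappa_{d,\gamma}\ge1+\gamma/(d-1)$. So in each dimension $\min_\gamma\kappa_{d,\gamma}$ is attained and exceeds $1$. Below this value every order is available. The next theorem gives closed forms.

\begin{theorem}\label{values}
\quad
\begin{description}
\item $(i)$ In every dimension, the threshold for going beyond order two is
\[
\kappa_{d,4}=1+4\bigg/\bigg(\sqrt{\frac{2\lfloor(d+4)^2/4\rfloor}{d+2}}-2\bigg).
\]
In particular $\kappa_{2,4}=17+12\sqrt2$, $\kappa_{3,4}=11+2\sqrt{30}$, and $\kappa_{d,4}\to1$ as $d\to\infty$.
\item $(ii)$ In the plane,
\[
\kappa_{2,\gamma}=1+\frac{\gamma}{1-(\gamma+2)\sin^2\frac{\pi}{\gamma+4}} .
\]
This is least at $\gamma=8$, and Table 1 holds.
\end{description}
\end{theorem}
\textbf{Proof.} (i) The two-point Gauss rule for the weight $t^{l/2-1}(1-t)^{(d-l)/2-1}$ is exact for cubics. So $t_{l,4}$ is at least its smaller node. Equality holds for $\phi=(t-t')^2$, where $t'$ is the larger node. The nodes are the zeros of the orthogonal polynomial
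\[
t^2-\frac{2(l+2)}{d+4}\,t+\frac{l(l+2)}{(d+2)(d+4)} .
\]
Hence $l-(d+4)t_{l,4}=\sqrt{2(l+2)(d-l+2)/(d+2)}-2$, which is largest for $l=\lfloor d/2\rfloor$.

(ii) Here $l=1$, and the substitution $t=(1-\cos\vartheta)/2$ turns the weight into $d\vartheta$. Fej\'er's inequality \cite{Fe} states that a nonnegative cosine polynomial $\phi$ of degree at most $r$ satisfies
\[
\int_0^\pi\phi\cos\vartheta\,d\vartheta\le\cos\frac{\pi}{r+2}\int_0^\pi\phi\,d\vartheta,
\]
with equality for some $\phi\ne0$. With $r=\gamma/2$ we get $t_{1,\gamma}=\sin^2\frac{\pi}{\gamma+4}$, which is the formula. It gives
\[
\kappa_{2,6}=13+6\sqrt5,\qquad\kappa_{2,8}=(139+80\sqrt3)/11<25.24 .
\]
For $\gamma=10+s$ with $s\ge0$, the inequality $\sin^2x\ge x^2(1-x^2/3)$ gives $\sin^2\frac{\pi}{\gamma+4}\ge9.7/(\gamma+4)^2$. Moreover,
\[
9.7(\gamma+2)-(1-0.041\gamma)(\gamma+4)^2=0.76+1.216s+0.558s^2+0.041s^3>0 .
\]
So $\kappa_{2,\gamma}>1+1/0.041>25.39$ for $\gamma\ge10$. Table 1 now follows from Theorem \ref{class}. $\hfill\Box$

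\section{Examples}

In the following examples $d=k=2$ and $b_i=0$, and the coordinates are $(x,y)$. All the computations are exact.

\vspace{0.2cm}
\textbf{Example 5.1} Let $a_1=\operatorname{diag}(34,1)$ and $a_2=\operatorname{diag}(1,34)$. Put
\[
f_1(x,y)=35x^4-408x^2y^2+1190y^4,\qquad f_2(x,y)=f_1(y,x).
\]
These forms are positive off the origin, since $408^2=166464<166600=4\cdot35\cdot1190$. Also
\[
a_1:\nabla^2f_1=13464\,(x^2-y^2)=-\,a_2:\nabla^2f_2 .
\]
By Theorem \ref{barrier}, for every scheme of order three or more there are arbitrarily fine grids, and data on them, for which the VLCP does not have exactly one solution. This includes the standard fourth order central differences.

\vspace{0.2cm}
\textbf{Example 5.2} Let $a_1=\operatorname{diag}(33,1)$ and $a_2=\operatorname{diag}(1,33)$. For $z\in\Z^2$ write $\delta_zu=u(\cdot+z)-2u+u(\cdot-z)$, and put
\begin{align*}
-G_1&=\tfrac{3388}{125}\,\delta_{(1,0)}+\tfrac14\,\delta_{(2,0)}+\tfrac1{15}\,\delta_{(0,1)}+\tfrac1{192}\,\delta_{(0,4)}
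+\tfrac{17}{4000}\,\big(\delta_{(24,10)}+\delta_{(24,-10)}\big),\\
Y&=I-\tfrac9{320}\,\big(\delta_{(16,0)}+\delta_{(0,16)}\big).
\end{align*}
Define $G_2$ by exchanging the coordinates. On $\Pi_5$ we have $\delta_z=(z\cdot\nabla)^2+\frac1{12}(z\cdot\nabla)^4$, and therefore
\[
-G_1=(33\,\partial_x^2+\partial_y^2)\big(I+\tfrac{36}5\Delta\big).
\]
The operator $Y$ equals $I-\frac{36}5\Delta$ up to derivatives of order four, and $\|Y-I\|\le9/40<1/4$. So $M_i^h=c_iI+h^{-2}G_iY$ has order four. Step 4 in the proof of Theorem \ref{exist} shows that it has the row $\mathcal W$-property for every $h$, with $\alpha_0\le2$ and $\alpha_i\le2/c_i$. Examples 5.1 and 5.2 enclose the threshold $17+12\sqrt2\approx33.97$.

\vspace{0.2cm}
\textbf{Example 5.3} The HJB operators of \cite[Example 5.3]{WLW} have $a_1=\operatorname{diag}(0.002,0.001)$, $a_2=0.001I$, $c_1=20$ and $c_2=10$. Here $\operatorname{cond}(a_i)\le2$. On the torus they therefore have schemes of every order for which, on all sufficiently fine grids,
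\[
\|u^h-\tilde u^h\|\le2\|q_0-\tilde q_0\|+0.1\|q_1-\tilde q_1\|+0.2\|q_2-\tilde q_2\| .
\]

\section{Conclusion}

The row $\mathcal W$-property alone limits the order of a difference scheme for \eqref{hjb}. For generic equations the limit is $\gamma(\mathbf a)-2$, and for classes defined by the ellipticity ratio it is given by Theorem \ref{class}. In both settings, every order that permits unique solvability also permits perturbation bounds independent of the mesh.

The barrier concerns the order of consistency of linear, translation invariant blocks. It does not apply to filtered schemes or to stencils that change from node to node. We have not decided the individual equations on the exceptional hypersurface of Corollary \ref{generic}, and we have not tried to minimize the width of the stencils.

\end{document}
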